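# Injective ReLU Set and Graph Networks via Pairwise Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether permutation-invariant networks built from ReLU units and sums can distinguish all multisets of $n$ vectors. One round of sum pooling cannot (Amir et al., NeurIPS'23), and neither can one round of Janossy pooling of any arity $k<n$ (Reshef and Dym, 2025). We prove that the answer is nevertheless positive, and we determine the depth required. If messages depend on both sender and receiver, two layers are necessary and sufficient for every $n\ge4$. The network is explicit, has polynomial size, and is bi-Lipschitz. It rests on the symmetry reduction of Rueß et al. (2026), under which sums of pairwise maxima become linear.

With global sum pooling, as in Deep Sets, exactly $n$ rounds are required, regardless of width. With $k$-ary Janossy pooling the number is $\Theta(n/k)$. As a consequence, ReLU message-passing networks with sum aggregation match the Weisfeiler–Leman test on connected graphs of a given size with bounded real features.

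## 1 Introduction

This paper determines how many aggregation steps a ReLU network needs to encode a multiset without loss. The input is $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, where $n\ge2$. We call a permutation-invariant map $E$ *injective* if $E(x)=E(x')$ only when $x'$ is a permutation of $x$. It is *bi-Lipschitz* if $\|E(x)-E(x')\|_1$ lies between two positive constant multiples of
$$\operatorname{dist}(x,x')=\min_{\sigma\in S_n}\sum_i\|x_i-x'_{\sigma(i)}\|_1 .$$

ReLU networks compute exactly the continuous piecewise-linear (CPWL) maps with finitely many pieces (Arora et al., ICLR'18). We therefore let the maps $U_\ell,\psi_\ell,\varphi_\ell$ below be arbitrary CPWL maps of any finite output dimension. We consider three standard architectures.

A *pairwise network* with $L$ layers (Gilmer et al., ICML'17) computes
$$h_i^0=U_0(x_i),\qquad h_i^{\ell}=U_\ell\Big(h_i^{\ell-1},\ \sum_{j=1}^n\psi_\ell(h_i^{\ell-1},h_j^{\ell-1})\Big),\qquad E(x)=\sum_i h_i^L .$$

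A *$k$-ary pooling network* with $L$ rounds starts from the empty vector $z_0$ and outputs $z_L$, where
$$z_\ell=\Big(z_{\ell-1},\ \sum_{i_1,\dots,i_k\text{ distinct}}\varphi_\ell(x_{i_1},\dots,x_{i_k},z_{\ell-1})\Big).$$
A single round is Janossy pooling (Murphy et al., ICLR'19). For $k=1$, a network with $L$ rounds captures $L-1$ equivariant Deep Sets layers followed by a sum (Zaheer et al., NeurIPS'17).

A *graph network* (Morris et al., AAAI'19) acts on a graph with vertex features $x_v$. It starts from $h_v=U_0(x_v)$, updates $h_v\leftarrow U_\ell(h_v,\sum_{u\sim v}h_u)$, and outputs $\sum_v h_v$. In a graph network *with global sums*, each update also receives $\sum_u h_u$.

### 1.1 Obstructions to injective sum aggregation

Sum aggregation can be injective if the features are polynomial (Zaheer et al., NeurIPS'17) or come from analytic activations (Amir et al., NeurIPS'23). Differentiable invariants, however, are never bi-Lipschitz (Cahill et al., 2024). The known bi-Lipschitz encodings use other operations, such as sorting (Balan et al., 2022) or maximization over the group (Cahill et al., 2022).

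For ReLU networks the results so far have been negative. Amir et al. (NeurIPS'23) showed that $\sum_i\varphi(x_i)$ is not injective for any CPWL map $\varphi$. Davidson and Dym (ICLR'25) turned to weaker guarantees that hold in expectation. Reshef and Dym (2025) asked whether simple pooling models can be injective and bi-Lipschitz. As a step towards a negative answer, they proved that CPWL Janossy pooling of arity $k<n$ is not injective. Both impossibility theorems concern a single round and leave deeper networks open.

The same question arises for graphs. Xu et al. (ICLR'19) and Morris et al. (AAAI'19) showed that sum aggregation matches the Weisfeiler–Leman (WL) test for discrete features, and Xu et al. left continuous features open. That case has been solved with analytic activations (Amir et al., NeurIPS'23) and with sorting-based aggregation (Sverdlov et al., 2024). To our knowledge, it has not been solved for ReLU and sums.

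Rosenbluth et al. (IJCAI'23) and Grohe and Rosenbluth (LICS'24) separate aggregation and message types on inputs of unbounded size. Here the size $n$ is fixed.

### 1.2 Main results

We first show that two nested layers of pairwise sums overcome the obstruction.

**Theorem 1.1.** *For $n\ge4$ and $d\ge1$, the least number of layers of an injective pairwise network is two. The network can be chosen bi-Lipschitz on all of $(\mathbb R^d)^n$. With $D=n(d-1)+1$, it is a ReLU network with three hidden layers, integer weights, $O(Dn^3)$ neurons, and $Dn$ outputs.*

Injectivity leads to exact universality.

**Corollary 1.2.** *Let $E$ be the network of Theorem 1.1. Every permutation-invariant CPWL function on $(\mathbb R^d)^n$ equals $\rho\circ E$ for some ReLU network $\rho$ with two hidden layers.*

Global pooling also becomes injective, but only at much greater depth.

**Theorem 1.3.** *For $1\le k\le n$ and $d\ge1$, the least number $L$ of rounds of an injective $k$-ary pooling network satisfies*
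$$\frac{n+k-1}{2k-1}\ \le\ L\ \le\ \Big\lceil\frac nk\Big\rceil .$$
*In particular, $L=n$ for Deep Sets. The upper bound is attained by a bi-Lipschitz network. For $d=1$, the lower bound holds even if the output only has to determine $\max_i x_i$ on $[0,1]^n$.*

The non-injectivity of a single round for $k<n$ is the first case of this lower bound. Substituting the Deep Sets construction into a graph network gives our last result.

**Theorem 1.4.** *For all $n\ge2$ and $d\ge1$, there is a graph network with at most $2n^2$ layers whose outputs on two connected $n$-vertex graphs with features in $[0,1]^d$ agree if and only if the graphs are WL-equivalent. With global sums, $3n$ layers suffice and connectivity is not needed. In both settings at least $n-1$ layers are necessary.*

Table 1 compares these statements with earlier work.

| ReLU architecture | Earlier work | This paper |
|---|---|---|
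| Deep Sets | one round is not injective | exactly $n$ rounds |
| $k$-ary pooling, $k<n$ | one round is not injective | $\Theta(n/k)$ rounds |
| Pairwise network | one sum over pairs is not injective | exactly 2 layers for $n\ge4$ |
| Graph network | matches WL for finitely many feature values | matches WL for features in $[0,1]^d$ |

*Table 1: Separation power of ReLU networks with sum aggregation. The last row assumes connected graphs or global sums.*

**Conceptual contribution.** The known failures of ReLU sum aggregation on multisets come from insufficient depth. They also show that weight sharing changes the depth of exact representations. Without it, two hidden layers represent every CPWL function (Brunck et al., 2026). With Deep Sets layers, the maximum of $n$ numbers needs exactly $n-1$ hidden layers, even with real weights and unlimited width (Remark 4.3).

### 1.3 Idea of the construction

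Our starting point is the method by which Rueß et al. (2026) represent the maximum function. They compare two sums of pairwise maxima and add up the result over all permutations of the input. They then restrict to sorted inputs, where each pairwise maximum is a coordinate, and solve a linear system that cancels the remaining nonlinear terms.

We keep the reduction and the form of the blocks, and make two changes. First, we only sum over the pairs containing a fixed index $i$. The symmetrization then has $n$ distinct terms instead of up to $n!$, and it fits into a pairwise layer. On sorted inputs this layer multiplies the $q$-th gap between consecutive values by $q$, so the next layer can tell gaps apart by their position.

Second, we do not cancel the nonlinear terms. We arrange that the $r$-th output increases with the $r$-th gap and is otherwise affected only by smaller gaps. This triangular structure is enough for injectivity.

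The lower bounds use the same reduction. On a suitable open set of sorted inputs, all sums over permutations lie in a small space of affine functions, and we count its dimension.

## 2 Symmetry reduction and stability

Following Rueß et al. (2026), for $d=1$ we work on the sorted cone
$$\mathcal C=\{x\in\mathbb R^n: x_1\le\dots\le x_n\}.$$
An invariant map is injective in our sense exactly when its restriction to $\mathcal C$ is one-to-one. The *gaps* of $x\in\mathcal C$ are $\delta_q=x_{q+1}-x_q$ for $1\le q<n$. The gaps and the sum $\sum_i x_i$ determine $x$.

Vector inputs reduce to scalars by a classical argument (Rényi, 1952; Heppes, 1956).

**Lemma 2.1.** *Let $D=n(d-1)+1$ and $\theta_s=(1,s,\dots,s^{d-1})$. A multiset of $n$ points in $\mathbb R^d$ is determined by the $D$ multisets of its inner products with $\theta_1,\dots,\theta_D$.*

*Proof.* Suppose two different multisets have the same projections. Delete their common points, with multiplicity, and take a remaining point $p$ of the first. Each $\theta_s$ is orthogonal to $p-p'\neq0$ for some remaining point $p'$ of the second. Any $d$ of the $\theta_s$ are independent, so each $p'$ serves at most $d-1$ values of $s$. Hence $D\le n(d-1)$, a contradiction. ∎

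Thus a scalar network can be run on $D$ projections in parallel. Conversely, a lower bound for $d=1$ applies to every $d$ by restricting the inputs to a line.

Stability and universality then follow from general facts. The first argument below is that of Sverdlov et al. (2024), and the second is McShane's extension formula.

**Proposition 2.2.** *Let $E$ be invariant, injective, CPWL, and positively homogeneous. Then $E$ is bi-Lipschitz, and every invariant CPWL function $f$ equals $\rho\circ E$ for some CPWL function $\rho$.*

*Proof.* The functions $\|E(x)-E(x')\|_1$ and $\operatorname{dist}(x,x')$ are nonnegative, positively homogeneous, and CPWL, and they have the same zeros. Cover their domain by finitely many finitely generated cones on which both are linear. At each generator, both vanish or both are positive. The extreme ratios at generators of the second kind are the required constants.

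Since $f$ is Lipschitz and invariant, there is now a $\Lambda$ with $|f(x)-f(x')|\le\Lambda\|E(x)-E(x')\|_1$. Put
$$\rho(z)=\inf_x\big(f(x)+\Lambda\|z-E(x)\|_1\big).$$
By the choice of $\Lambda$, the infimum is finite and $\rho(E(x))=f(x)$. Over a polyhedron on which $f$ and $E$ are affine, the infimum is the value of a linear program with $z$ on the right-hand side, so it is CPWL in $z$. Finally, $\rho$ is the minimum of finitely many such functions. ∎

## 3 An injective network with two pairwise layers

We first define the scalar network and prove that it is injective. We then show that one layer is not enough.

### 3.1 The pairwise-maximum ansatz

Define the equivariant map $T:\mathbb R^n\to\mathbb R^n$ by
$$(Tx)_i=\sum_{j=1}^n\big(\max\{x_i,x_j\}-x_j\big)=\sum_{j=1}^n\operatorname{ReLU}(x_i-x_j).$$
On $\mathcal C$ it is linear, and
$$(Tx)_{q+1}-(Tx)_q=q\,\delta_q. \tag{1}$$
For $1\le r<n$, set
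$$v^r=Tx-rx,\qquad w^r=3v^r-x,\qquad F_r(x)=\sum_{i=1}^n\operatorname{ReLU}\big((Tw^r)_i-4n\,(Tv^r)_i\big). \tag{2}$$
Let $F_0(x)=\sum_i x_i$ and $F=(F_0,\dots,F_{n-1})$.

This is a pairwise network with two layers. The first layer gives element $i$ the pair $(x_i,(Tx)_i)$, and hence all $v^r_i$ and $w^r_i$. The second layer aggregates $(Tv^r)_i$ and $(Tw^r)_i$, and its update applies the outer ReLU.

### 3.2 Reduction to a triangular system

**Proposition 3.1.** *The map $F$ is one-to-one on $\mathcal C$.*

*Proof.* Let $x\ne x'$ be in $\mathcal C$, and mark quantities belonging to $x'$ by primes. If all gaps agree, then $F_0(x)\neq F_0(x')$. Otherwise, among the indices with $\delta_r\ne\delta'_r$, choose one that minimizes $\min\{\delta_r,\delta_r'\}$. We may assume $\delta_r<\delta_r'$. Then, for every $q$,
$$\min\{\delta_q,\delta'_q\}<\delta_r\quad\Longrightarrow\quad\delta_q=\delta_q'. \tag{3}$$
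We show that $F_r(x')>F_r(x)$.

*The summands in gap coordinates.* Let $Q_i=\{i,\dots,r-1\}$ for $i\le r$, and $Q_i=\{r+1,\dots,i-1\}$ for $i>r$. Define
$$b_i=\sum_{q\in Q_i}|q-r|\,\delta_q,\qquad a_i=\sum_{q\in Q_i}|3(q-r)-1|\,\delta_q,\qquad c_i=a_i+\delta_r\mathbf 1_{i\le r}.$$
Then $2b_i\le a_i\le4b_i$ and $b_r=b_{r+1}=c_{r+1}=0$. By (1), we have $v^r_i-v^r_{r+1}=b_i$ and $w^r_i-w^r_{r+1}=c_i$. Hence $F_r(x)=\sum_i\operatorname{ReLU}(g_i)$, where
$$g_i=\sum_j\operatorname{ReLU}(c_i-c_j)-4n\sum_j\operatorname{ReLU}(b_i-b_j). \tag{4}$$
Every gap with index in $Q_j$ is at most $b_j$. Therefore (3) gives
$$\min\{b_j,b_j'\}<\delta_r\quad\Longrightarrow\quad a_j=a_j'\ \text{ and }\ b_j=b_j'. \tag{5}$$

*Positive summands involve only small gaps.* The first sum in (4) is at most $nc_i$. The second is at least $2b_i$, by the terms $j=r,r+1$. Thus
$$g_i\le n(c_i-8b_i)\le n(\delta_r\mathbf 1_{i\le r}-4b_i).$$
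Suppose $g_i>0$. Then $i\le r$ and $a_i\le4b_i<\delta_r$. In particular $c_i<2\delta_r$, and (5) gives $a_i=a_i'$ and $b_i=b'_i$.

*Positive summands increase.* Keep such an $i$, and compare (4) for $x$ and $x'$.

If the $j$-th term of the second sum is nonzero for either input, then $\min\{b_j,b_j'\}<b_i<\delta_r$, so $b_j=b_j'$. Hence the second sum is the same for both inputs.

If the $j$-th term of the first sum is nonzero for $x$, then $2b_j\le c_j<c_i<2\delta_r$. By (5) we get $a_j=a'_j$, and so
$$c_i'-c_j'=c_i-c_j+(\delta_r'-\delta_r)\mathbf 1_{j>r}.$$
Thus no term of the first sum decreases, and the term $j=r+1$ strictly increases. We conclude that $g_i'>g_i$.

If some $g_i$ is positive, it follows that $F_r(x')>F_r(x)$. If none is, then $F_r(x)=0$, whereas $F_r(x')\ge g_r'\ge\delta_r'>0$. ∎

### 3.3 Optimality

Every CPWL map is affine on each cell of some finite hyperplane arrangement. We call this an arrangement *for* the map.

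**Proposition 3.2.** *For $n\ge4$, no pairwise network with one layer is injective.*

*Proof.* Let $d=1$, and absorb $U_0$ into the other maps, so that $E(x)=\sum_iU\big(x_i,\sum_j\psi(x_i,x_j)\big)$. Choose a point of the diagonal of $\mathbb R^2$ that lies on no other line of an arrangement for $\psi$. On an open square $I^2$ around this point,
$$\psi(s,t)=A(s,t)+\beta\operatorname{ReLU}(s-t)$$
for an affine map $A$ and a vector $\beta$.

Let $\mu$ be the mean of $x$, and put $u=Tx$ and $\bar u=T(-x)$. Then $x_i=\mu+(u_i-\bar u_i)/n$. For $x\in I^n$ we have $\sum_j\psi(x_i,x_j)=nA(x_i,\mu)+\beta u_i$. Hence there is a CPWL map $V$ on $\mathbb R^3$ with
$$E(x)=\sum_iV(\mu,u_i,\bar u_i)\qquad\text{for }x\in I^n.$$

Choose $c\in I$ such that every plane through $(c,0,0)$ in an arrangement for $V$ contains the first coordinate axis. Near this point, $V$ is affine on the half-plane $\{u=0,\ \bar u\ge0\}$. For some $\eta>0$, it is also affine on the wedge $\{0\le\bar u\le\eta u\}$.

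Consider the nonempty open set of strictly sorted $x$ close to $(c,\dots,c)$ with $n(x_n-x_2)<\eta\delta_1$. The triple with $i=1$ lies in the half-plane. All other triples lie in the wedge, because $u_i\ge\delta_1$ and $\bar u_i\le n(x_n-x_2)$.

Since $u_1=0$ and $\sum_iu_i=\sum_i\bar u_i$, the output on this set depends only on $\mu$, $\bar u_1$, and $\sum_iu_i$. These are three linear forms on $\mathcal C$, and they cannot separate the points of an open subset of $\mathbb R^n$. ∎

*Proof of Theorem 1.1.* Apply $F$ to each of the $D$ projections in Lemma 2.1. The resulting map $E$ is injective by Proposition 3.1. It is positively homogeneous, hence bi-Lipschitz by Proposition 2.2.

The three nested ReLU stages in (2) have integer weights. For each projection they use $O(n^2)$, $O(n^3)$, and $O(n^2)$ neurons, with linear quantities passed on as $\operatorname{ReLU}(t)-\operatorname{ReLU}(-t)$. Proposition 3.2 shows that two pairwise layers are necessary. ∎

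*Proof of Corollary 1.2.* Proposition 2.2 gives a CPWL function $\rho$. By Brunck et al. (2026), every CPWL function on a Euclidean space is computed by a ReLU network with two hidden layers. ∎

## 4 Global pooling and the linear round bound

### 4.1 A dimension obstruction

Like Reshef and Dym (2025), we use inputs at widely separated scales, so that many tuples fall into the same linear region. The new step is to control how much each round can add to the previous ones.

**Proposition 4.1.** *Let $d=1$ and $(L-1)(2k-1)+k<n$. For every $k$-ary pooling network with $L$ rounds, there are two inputs in $[0,1]^n$ with the same output and different maxima.*

*Proof.* Write $x_i=1-\xi_i$, and let $\xi(\varepsilon)=(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$. We say that a statement holds *locally* if, for every sufficiently small $\varepsilon>0$, it holds on a neighborhood of $\xi(\varepsilon)$. Locally, $x$ is strictly sorted and lies in $[0,1]^n$. Also, a nonzero affine form in $\xi$ locally has the sign of its first nonzero coefficient, where the constant term has index $0$.

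Define
$$W_p=\operatorname{Span}\Big(\{1,\xi_1,\dots,\xi_p\}\cup\Big\{\sum_{i=1}^nP(i)\xi_i:\ P\text{ a polynomial},\ \deg P<k\Big\}\Big).$$
We claim that each coordinate of $z_\ell$ locally equals a form in $W_{p_\ell}$, where $p_\ell=(\ell-1)(2k-1)$. We argue by induction on $\ell$.

After symmetrizing $\varphi_\ell$ in its first $k$ arguments, we may sum over increasing tuples. Split such a tuple into its *head* $H$, consisting of the indices at most $p_\ell$, and its *tail* $i_1<\dots<i_s$, where $s=k-|H|$. We show that, for fixed $H$, all tails locally select the same cell of an arrangement for $\varphi_\ell$. For $s=0$ there is only one tail, so let $|H|\le k-1$.

Evaluating the equation of a hyperplane at the arguments of $\varphi_\ell$ locally gives a form
$$g+\alpha_1\xi_{i_1}+\dots+\alpha_s\xi_{i_s}, \tag{6}$$
where $g$ and the $\alpha_j$ do not depend on the tail. If $\ell=1$, then $g$ is constant. If $\ell>1$, then $g\in W_{p_{\ell-1}}+\operatorname{Span}\{\xi_h:h\in H\}$.

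In either case, a nonzero $g$ has a nonzero coefficient of index at most $p_\ell$. To see this for $\ell>1$, note that the coefficients of $g$ at indices $i>p_{\ell-1}$ outside $H$ equal $P(i)$ for a polynomial $P$ of degree less than $k$. If $P=0$, then $g$ involves only indices up to $p_\ell$. If $P\ne0$, consider the $2k-1$ indices $p_{\ell-1}+1,\dots,p_\ell$. At most $k-1$ of them lie in $H$, and at most $k-1$ are roots of $P$, so one has a nonzero coefficient.

Hence, if $g\ne0$, the local sign of (6) is that of $g$. If $g=0$, it is the sign of the first nonzero $\alpha_j$, or zero if there is none. In no case does it depend on the tail.

For fixed $H$, we are therefore summing a single affine map over all tails. The contributions of the head and of $z_{\ell-1}$ lie in $W_{p_\ell}$. The $j$-th position of the tail contributes a multiple of
$$\sum_{\text{tails}}\xi_{i_j}=\sum_{i>p_\ell}\binom{i-p_\ell-1}{j-1}\binom{n-i}{s-j}\xi_i .$$
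The coefficient is a polynomial in $i$ of degree $s-1<k$, so this form also lies in $W_{p_\ell}$. This proves the claim.

Finally, define $\eta\in\mathbb R^n$ by $\eta_{n-j}=(-1)^j\binom kj$ for $0\le j\le k$, with all other entries zero. Since $n-k>p_L$, and since $k$-th differences annihilate polynomials of degree less than $k$, every form in $W_{p_L}$ is constant in the direction $\eta$. A small step from $\xi(\varepsilon)$ in this direction preserves $z_L$ and changes the maximum $x_n$. ∎

### 4.2 Sorting in $n$ rounds

The matching construction combines two known devices: splitting at the mean (Motzkin, 1983), and the variational formula for sums of order statistics (Ogryczak and Tamir, 2003). Trying all splits at once makes the procedure continuous.

**Proposition 4.2.** *There is a positively homogeneous unary pooling network with $n$ rounds and $O(n^2)$ sums per round such that the sorted input is a CPWL function of its output.*

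*Proof.* For $x\in\mathcal C$, let $s_r=x_1+\dots+x_r$ and $f(t)=\sum_i\min\{x_i,t\}$. For $0<r<n$ and every $t$,
$$f(t)-(n-r)t\le s_r,\qquad\text{with equality if }x_r\le t\le x_{r+1}. \tag{7}$$

We maintain estimates $\hat s_r$ that are CPWL functions of the sums computed so far. Set $\hat s_0=0$. Round one computes $\hat s_n=s_n$. Each later round evaluates $f$ at all thresholds
$$t_{ab}=\frac{\hat s_b-\hat s_a}{b-a},\qquad a<b,$$
for which both estimates are already defined. For $0<r<n$, it then sets $\hat s_r$ to the largest value of $f(t)-(n-r)t$ over all thresholds used so far. By (7), an estimate that has become exact stays exact.

Suppose $a$ and $b$ are consecutive exact indices with $b-a\ge2$. Then $t_{ab}$ is the mean of $x_{a+1},\dots,x_b$, so it lies in $[x_r,x_{r+1}]$ for some $a<r<b$. The next round makes $\hat s_r$ exact. After $n$ rounds all estimates are exact, and $x_r=\hat s_r-\hat s_{r-1}$. ∎

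*Proof of Theorem 1.3.* The lower bound is Proposition 4.1. For $d=1$, the upper bound is Proposition 4.2 if $k=1$, and Proposition A.2 in general. Lemma 2.1 extends it to all $d$, and Proposition 2.2 gives the bi-Lipschitz property. ∎

**Remark 4.3.** For the maximum alone, a constant number of channels suffices. Let $t_1$ be the mean, and put
$$t_{j+1}=t_j+\frac1{n-j}\sum_i\operatorname{ReLU}(x_i-t_j).$$
If $x\in\mathcal C$ and $x_j\le t_j\le x_n$, then $t_{j+1}$ is the mean of $\max\{x_i,t_j\}$ over $i>j$, so it lies in $[x_{j+1},x_n]$. Thus $t_n=x_n$. This uses $n-1$ equivariant ReLU layers and a final sum, which is optimal by Proposition 4.1.

## 5 Substitution into graph networks

The WL test starts by coloring each vertex $v$ with $x_v$. Each step replaces a color by the pair consisting of that color and the multiset of neighboring colors. Two graphs are *WL-equivalent* if their multisets of colors agree at every step. On the disjoint union of two $n$-vertex graphs, the color classes stabilize within $2n$ steps, so it suffices to compare the colors at step $2n$.

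*Proof of Theorem 1.4.* By induction on the layers, a graph network gives equal outputs on WL-equivalent graphs, with or without global sums. It remains to separate all other pairs and to prove the lower bound.

*Networks with global sums.* Apply Proposition 4.2 to each feature coordinate $s$. After $n$ layers, every vertex knows the sorted values $a_{s,1}\le\dots\le a_{s,n}$ and their gaps $\delta_{s,r}$.

Carry out the following in parallel for every set $R$ of pairs $(s,r)$. Let $\gamma$ be the minimum of $1$ and the gaps $\delta_{s,r}$ with $(s,r)\in R$. For these pairs,
$$\min\{\gamma,\operatorname{ReLU}(x_{v,s}-a_{s,r})\}=\gamma\,\mathbf 1_{x_{v,s}>a_{s,r}} .$$
Thus vertex $v$ can compute $\gamma c_v$, where $c_v\in\{0,1\}^R$ lists these indicators.

For a finite set $K$ of integer vectors, consider the CPWL map
$$(y,\gamma)\longmapsto\big(\operatorname{ReLU}(\gamma-\|y-\gamma c\|_1)\big)_{c\in K}. \tag{8}$$
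It sends $(\gamma c,\gamma)$ to $\gamma$ times the unit vector indexed by $c$. Apply it first to $\gamma c_v$. In each of the next $2n$ layers, apply it to the concatenation of the vertex's current vector and the sum of its neighbors' vectors. This concatenation is $\gamma$ times an integer vector from a fixed finite set. The resulting vector is $\gamma$ times the indicator of the WL color of $v$, for the initial coloring $c_v$.

The output consists of the sums of these vectors for all $R$, together with the sorted values. Suppose two graphs have the same output. Then their sorted values agree. Let $R$ be the set of pairs with $\delta_{s,r}>0$. For this set $\gamma>0$, and
$$x_{v,s}=a_{s,1}+\sum_{r:\,(s,r)\in R}\delta_{s,r}\,(c_v)_{s,r}.$$
So $c_v$ and $x_v$ determine each other in the same way in both graphs. The color counts at step $2n$ agree, and the graphs are WL-equivalent.

*Connected graphs without global sums.* There are finitely many pairs $G,G'$ of connected graphs on $n$ vertices. It suffices to build a network for each pair and to run all of them in parallel.

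We simulate each global sum by finite-time consensus (Sandryhaila et al., 2014). Let $\Delta$ be the Laplacian of the input graph. For each nonzero Laplacian eigenvalue $\lambda$ of $G$ or $G'$, apply $h\mapsto h-\lambda^{-1}\Delta h$ to a copy of the state. On both graphs, these at most $2n-2$ steps replace $h$ by its mean.

Each step takes one layer. Indeed, $(\Delta h)_v=\deg(v)h_v-\sum_{u\sim v}h_u$, and the degree is the neighbor sum of a constant coordinate. All states are bounded in absolute value by some $B$, since the features are bounded. Hence, coordinatewise,
$$\deg(v)\,h_v=\sum_{j=1}^{n-1}\max\{-B\beta_j,\min\{h_v,B\beta_j\}\},\qquad\beta_j=\min\{1,\operatorname{ReLU}(\deg(v)-j+1)\},$$
which is a CPWL expression. Only the $n$ sorting layers use global sums, so the total depth is at most $n(2n-2)+2n=2n^2$.

*Lower bound.* On the complete graph, $\sum_{u\sim v}h_u=\sum_uh_u-h_v$. The output of a network with $L$ layers is therefore determined by $L+1$ rounds of unary pooling. The WL test separates different multisets of features, so Proposition 4.1 gives $L+1\ge n$. ∎

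Without global sums, connectivity cannot be dropped. On the graph with no edges, a network of any depth reduces to one round of pooling.

## 6 Conclusion and Open Problems

ReLU units and sums suffice for injective, bi-Lipschitz encodings of multisets, and for exact representations of all invariant CPWL functions. The depth depends on what a message can see. Two layers suffice when it depends on the receiver, whereas Deep Sets need $n$ rounds.

These results concern expressivity. Our networks use specially chosen weights and are not faster than sorting. We have not estimated the distortion of the map in (2), and it would be useful to know whether two pairwise layers of polynomial size can achieve polynomial distortion.

Two gaps in depth remain. For $k\ge2$, the bounds in Theorem 1.3 differ by a factor of up to two. For connected graphs without global sums, the optimal depth lies between $n-1$ and $2n^2$. Our graph networks are also very wide, and we do not know whether polynomial width suffices.

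**Reproducibility Statement.** No claim in this paper relies on computation.

## A Injective pooling of higher arity

This appendix proves the upper bound of Theorem 1.3 for general $k$. The mean in Proposition 4.2 is replaced by $k$ moments, which split a block in $k$ places.

### A.1 Cuts from moments

For $y\in\mathbb R^m$, let $My=(\sum_i i^jy_i)_{0\le j<k}$ be its vector of *moments*. We count sign changes of a vector after deleting its zeros. Then
$$y\ne0\ \text{ and }\ My=0\quad\Longrightarrow\quad y\text{ has at least }k\text{ sign changes}. \tag{9}$$
Otherwise, a polynomial $P$ with one simple non-integer root at each sign change would have degree less than $k$ and satisfy $\sum_iP(i)y_i\ne0$.

A number $t$ *cuts* a sorted vector $x$ *at* $r$ if $x_r\le t\le x_{r+1}$.

**Lemma A.1.** *For $m>k$, there are finitely many linear forms in $Mx$ whose values cut every sorted $x\in\mathbb R^m$ at $k$ or more distinct indices.*

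*Proof.* For $R\subseteq\{1,\dots,m-1\}$ with $|R|<k$, let $Y_R$ be the space of vectors with $y_r=y_{r+1}$ for all $r\notin R$. By (9), $M$ is injective on $Y_R$. Fix a linear left inverse $\Lambda_R:\mathbb R^k\to Y_R$, and put
$$y=\Lambda_RMx,\qquad e=x-y,\qquad\gamma=\max_{r\notin R}\delta_r .$$
Both $y$ and $Me$ are linear in $Mx$. Our forms are $y_r+c\,(Me)_j$, for all $R,r,j$ and all $c$ in a finite grid containing $0$, chosen below.

Suppose these forms cut $x$ at every index of $R$. We show that they either cut it at $k$ indices or cut it at an index outside $R$. Starting with $R=\varnothing$, this proves the lemma.

If $e$ has at least $k$ sign changes, then $e_re_{r+1}\le0$ for at least $k$ indices $r$. Those in $R$ are cut by assumption. For the others, $y_r=y_{r+1}$ lies in $[x_r,x_{r+1}]$.

Now suppose $e$ has fewer than $k$ sign changes. Such vectors form a closed cone, which meets $\ker M$ only in $0$ by (9). Thus $\|Me\|_\infty$ and $\|e\|_\infty$ are comparable, with constants independent of $x$. The linear map $x\mapsto e$ vanishes on $Y_R$, so it depends only on the gaps outside $R$. Also $e_{r+1}-e_r=\delta_r$ for $r\notin R$. Hence $\|e\|_\infty$ is comparable to $\gamma$.

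Choose $r\notin R$ with $\delta_r=\gamma$. If $\gamma=0$, then $e=0$ and $y_r$ cuts at $r$. Otherwise, let $\beta$ be an entry of $Me$ of largest absolute value. The numbers $c$ with $e_r\le c\beta\le e_{r+1}$ form an interval of length at least $1/C$ inside $[-C,C]$, for a constant $C$ independent of $x$ and $R$. A fixed finite grid meets every such interval, and then $y_r+c\beta$ cuts at $r$. ∎

### A.2 The network

**Proposition A.2.** *For $d=1$, there is an injective, positively homogeneous $k$-ary pooling network with $L=\lceil n/k\rceil$ rounds.*

*Proof.* Let $x\in\mathcal C$ and $1\le j\le k$. Summing $\min\{x_{i_1},\dots,x_{i_j},t\}$ over all $j$-subsets gives
$$\sum_i\binom{n-i}{j-1}\min\{x_i,t\}.$$
So one round computes the moments of $(\min\{x_i,t\})_i$ for any finite list of thresholds $t$ that are linear in the earlier outputs. Round one computes the moments of $x$ itself. If $t$ cuts at $r$, subtracting the contribution of the $n-r$ entries equal to $t$ gives the moments of $(x_1,\dots,x_r)$.

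*Choice of thresholds.* Each later round keeps all earlier thresholds and adds new ones as follows. Take any $0\le a<b\le n$ with $b-a>k$, and any earlier thresholds as guesses for cuts at $a$ and $b$. No guess is needed for $a=0$ or $b=n$. Compute the moments of the block $(x_{a+1},\dots,x_b)$ as if the guesses were right, and add the values of the forms in Lemma A.1 to the list. These values are linear in the earlier outputs.

The actual cuts divide $\{1,\dots,n\}$ into blocks. For a block of size $m>k$, one of the guesses is right, so the next round divides it into blocks of size at most $m-k$. The list $\mathcal T$ used in round $L$ therefore leaves only blocks of size at most $k$. In particular, each component of $\mathbb R\setminus\mathcal T$ contains at most $k$ inputs, counted with multiplicity. In round $L$ we also use all midpoints of pairs in $\mathcal T$.

*Injectivity.* Let $x,x'\in\mathcal C$ have the same output, and hence the same list $\mathcal T$. Put
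$$N(t)=|\{i:x_i\le t\}|-|\{i:x_i'\le t\}| .$$
On a component $I$ of $\mathbb R\setminus\mathcal T$, this integer-valued function has total variation at most $2k$. Let $J=I$ if $I$ is unbounded, and let $J$ be either open half of $I$ otherwise. Clip the entries of $x$ and $x'$ to the closure of $J$, obtaining $y$ and $y'$. The output determines their moments, so $M(y-y')=0$. In particular $\int_JN=\sum_i(y_i'-y_i)=0$.

Suppose $y\ne y'$. By (9), the differences $y'_i-y_i$ alternate in sign along $k+1$ increasing indices. Strictly between $y_i$ and $y_i'$, the function $N$ has the sign of $y_i'-y_i$. Both vectors are sorted, so these $k+1$ intervals occur from left to right. Thus $N$ alternates in sign at $k+1$ points of $J$, which uses up all of its variation on $I$.

Hence $N$ is constant and nonzero on $I$ before the first of these points, and likewise after the last. If $I$ is unbounded, this contradicts $N(t)=0$ for large $|t|$. If $I$ is bounded, it contradicts $\int N=0$ over the other half of $I$.

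So the clipped vectors agree for every $J$. The closures of these intervals cover $\mathbb R$, and therefore $x=x'$. ∎
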